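# Optimal Control of Interbank Contagion Is Hard with Two Core Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Minca and Sulem (2014), a government with a fixed budget may inject equity only into $k$ core banks of an $n$-bank network. They reduce its problem to $2^k$ convex problems. The reduction omits infusions into banks that remain insolvent, which pass the money on to ineligible creditors and can be optimal. We show that the omission cannot be repaired. For every fixed rational fire-sale price $p\in(0,1)$, rational dividend rate and $\eta>0$, the minimal loss is NP-hard to approximate within $n^{1-\eta}$ with only two core banks. With one core bank and no runs, the problem is polynomial. If the debts among non-core banks are acyclic, with chains of at most $h$ banks, the loss is a minimum of at most $3^k(2n+1)^{kh}$ convex functions. For fixed $k\ge2$ and $h$, order $n^{(k-1)h}$ functions can be necessary. If the budget may be exceeded by a fraction $\varepsilon$, then for fixed $k\ge 2$ a grid of $O(\varepsilon^{-(k-1)})$ policies matches the least dead-weight loss. The exponent $k-1$ is optimal under the strong exponential time hypothesis.

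Keywords: Systemic risk, Financial networks, Bail-outs, Core banks, Hardness of approximation.

# 1 Introduction

A government that recapitalizes a financial system can seldom place its money wherever it wishes. A few large banks are eligible for support, and their many counterparties can be helped only indirectly. One may hope that this restriction at least makes the decision easy, since there are only a few numbers to choose.

Without such a restriction, intervention in the network models of Eisenberg and Noe (2001), Rogers and Veraart (2013) and their relatives is known to be difficult. Li et al. (2014), Egressy and Wattenhofer (2021), Papachristou and Kleinberg (2021), Kanellopoulos et al. (2022), Klages-Mundt and Minca (2022) and Jackson and Pernoud (2024) prove NP-hardness for various objectives, and in some cases hardness of approximation. Demaine et al. (2014) obtain an $n^{1-\eta}$ gap for a related cascade model. In all these reductions the number of possible recipients grows with the instance. Indeed, when every bank is eligible, Egressy and Wattenhofer (2021, Lemma 4) show in their model that each bank may be rescued either exactly or not at all, so the whole difficulty lies in choosing a subset.

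Minca and Sulem (2014) make eligibility part of the model. They argue that an optimal policy never funds a bank that ends up insolvent (their Proposition 6). They deduce that one convex problem for each subset of the $k$ core banks suffices (their Theorem 8), so that a small core makes the problem tractable in any network. Their Proposition 6 is, however, false. When the creditors of a core bank are ineligible, its estate may be the only route by which they can be reached (Example 3).

This raises several questions. Does some other method work when the core is small? How many convex problems are really needed? What does it cost to replace the exact problem by an approximate one?

Our main result (Theorem 4) is that in networks without runs, tractability ends at one core bank. With two, it is NP-hard to distinguish a loss of at most $n^\eta$ from a loss of order $n$. This holds in acyclic networks whose data come from a fixed finite list. To our knowledge it is the first hardness result for bail-outs with a bounded number of eligible banks. The source of the difficulty is that defaults in the periphery can read, digit by digit, how the budget was split.

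We then identify the missing parameter, which is the length $h$ of the longest chain of debts among non-core banks. For fixed $k\ge2$ and finite $h\ge1$, the worst-case number of convex pieces of the loss is $n^{\Theta(kh)}$ (Theorem 11). With two core banks and unrestricted depth, $2^{\lfloor n/2\rfloor-1}$ pieces can be needed, in place of four. These bounds are unconditional. Under the exponential time hypothesis, and for large $kh$, the exponent of the best running time in networks without runs is also of order $kh$ (Theorem 12).

Under the strong exponential time hypothesis, we finally find the exact exponents for two modifications of the problem. Grid search is optimal if a small budget overrun is allowed (Theorem 13). The factor $2^k$ of Minca and Sulem is optimal if funding insolvent banks is forbidden (Proposition 14).

Several of our tools are borrowed. Digit extraction by threshold units and the layer-by-layer counting of regions come from the theory of neural networks (Bartlett et al., 1998; Montúfar et al., 2014). Carrying each variable together with its negation is due to Goldschlager (1977), and recovering negations from a fixed total is the idea of Berkowitz (1982). The last layer in Theorem 12 is related to the lower bound for maximum feasible subsystems of Giannopoulos et al. (2009). Attaching many nodes to widen a gap is standard (Kempe et al., 2003). Calafiore et al. (2026) decompose a loss by insolvency patterns in a stress-testing problem, and Allman et al. (2022) find exponentially many solutions in monotone minimum cut problems with two parameters.

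Schuldenzucker et al. (2017) build circuits in financial networks, using credit default swaps for negation. We have only ordinary debt, so contagion is monotone and the budget constraint must supply the negation. Moreover, an insolvent bank is not a clean switch, because its payments still vary with its receipts.

Section 2 recalls the model, Section 3 gives the results, and Section 4 concludes. The more technical proofs are in three appendices.

# 2 The model

We use the model of Minca and Sulem (2014), and refer to the numbering of their HAL version. We write $x^\pm=\max(\pm x,0)$, and $|\xi|$ for the sum of the coordinates of a nonnegative vector.

## 2.1 Banks and their debts

Bank $i\in[n]$ holds cash $\gamma_i\ge0$ and a quantity $y_i\ge0$ of an illiquid asset. The asset has fundamental price $1$ and fire-sale price $p\in(0,1)$. The bank has stable debt $\ell_i\ge0$ and unstable debt $s_i\ge0$, with $b_i:=\ell_i+s_i>0$. It owes $\ell_{ij}\ge0$ to bank $j\neq i$, where $\sum_j\ell_{ij}\le\ell_i$. The rest is owed to outside creditors.

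If a bank has asset-to-debt ratio $t\ge1$, a fraction $g(t)$ of its unstable debt is withdrawn. We only need $g:[1,\infty)\to[0,1]$ to be continuous, convex and non-increasing.

Banks $1,\dots,k$ are the **core banks**, and the others are **peripheral**. A **policy** is a vector $\xi\in\mathbb R_+^k$ of cash infusions, extended by zero to the periphery. Infusions carry a preferred dividend rate $d\ge0$.

## 2.2 Equilibrium under a policy

The dead-weight loss of bank $i$ at ratio $t$ is

$$
\delta_i(t,\xi_i):=\begin{cases}\min\big\{(\tfrac1p-1)(s_ig(t)-\gamma_i-\xi_i)^+,\ (1-p)y_i\big\}&\text{if }t\ge1,\\ (1-p)y_i&\text{if }t<1.\end{cases}
$$

It is non-increasing in both arguments. Given ratios $x\in\mathbb R_+^n$, the assets of bank $i$ before this loss are

$$
A_i(x,\xi):=y_i+\gamma_i+\xi_i+\sum_j\ell_{ji}(x_j\wedge1).
$$

The equilibrium $R(\xi)$ is the largest $x\in\mathbb R^n_+$ for which equality holds throughout

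$$
b_ix_i+\delta_i(x_i,\xi_i)\le A_i(x,\xi),\qquad i\in[n].\tag{1}
$$

Bank $i$ is **solvent** if $R_i(\xi)\ge1$. We put $\Delta_i(\xi):=\delta_i(R_i(\xi),\xi_i)$, and abbreviate $A_i(R(\xi),\xi)$ to $A_i$.

**Lemma 1.**

*(i) $R(\xi)$ is the largest nonnegative solution of the inequalities (1). In particular, $R$ is non-decreasing and $\Delta$ is non-increasing in $\xi$.*

*(ii) $R_i(\xi)$ is the largest $t\ge0$ with $b_it+\delta_i(t,\xi_i)\le A_i$. If $s_i=0$, bank $i$ is solvent exactly when $A_i\ge\ell_i$, and otherwise $\ell_iR_i=A_i-(1-p)y_i$.*

*Proof.* The map $x\mapsto((A_i(x,\xi)-\delta_i(x_i,\xi_i))/b_i)_i$ is nonnegative, bounded and monotone, and it is non-decreasing in $\xi$. Tarski's theorem gives (i). If some $t>R_i$ satisfied the inequality in (ii), replacing $R_i$ by $t$ would give a larger solution of (1). The last assertion follows because $\delta_i$ vanishes for $t\ge1$ when $s_i=0$. $\square$

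## 2.3 Classes of networks

Let $\kappa$ be the largest integer power of $2$ not exceeding $(1-p)/2$. Let $\mu$ be the largest one not exceeding $\kappa/(16(1+d))$. Put $y_*:=\kappa/(1-p)\le1/2$. These constants depend only on $p$ and $d$.

**Definition 2.** A network is **run-free** if all $s_i=0$. Its **depth** is the largest number of banks on a directed path of debts among peripheral banks, and is infinite if these debts contain a cycle. A network is **standard** if it is run-free and acyclic, every bank has total debt $1$, every nonzero interbank debt equals $1/2$, and

$$
(y_i,\gamma_i)\in\{(0,0),\ (0,1),\ (0,1-3\mu),\ (y_*,\tfrac12-y_*)\}\quad\text{for all }i.
$$

Finite depth allows cycles through the core. In a standard network each bank has at most two bank creditors, and no information is hidden in large numbers. All our lower bounds use run-free networks, so they hold for every $g$.

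# 3 Complexity of the government's problem

## 3.1 Problem statement

The total dead-weight loss and the total loss are

$$
D(\xi):=\sum_i\Delta_i(\xi),\qquad L(\xi):=D(\xi)+\Psi(R(\xi),\xi),
$$

where

$$
\Psi(x,\xi):=\sum_i\Big[b_i(x_i-1)^-+d\xi_i+\big(b_i(x_i-1)^+-(1+d)\xi_i\big)^-\Big].
$$

The three terms are unpaid debt, the government's opportunity cost, and the loss on its investment. In the last term we follow Eqs. (8) and (20) of Minca and Sulem (2014), since their Eq. (12) has a misprinted sign.

With budget $M$, the admissible set is $\mathcal A_M:=\{\xi\in\mathbb R^k_+:|\xi|\le M\}$. The government minimizes $L$ on this set. We write $L^*(M)$ and $D^*(M)$ for the minima of $L$ and $D$, which are attained by Proposition 10 below. Clearly $D\le L$. Since $\Psi$ is non-increasing in $x$, Lemma 1 gives

$$
\xi\le\xi'\quad\Longrightarrow\quad D(\xi')\le D(\xi),\qquad L(\xi')\le L(\xi)+(1+2d)|\xi'-\xi|.\tag{2}
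$$

**Example 3.** Take a run-free network with two banks, and $M=1$. Bank 1 is the only core bank. Its only asset is cash $1$, and its only debt is $3$, owed to bank 2. Bank 2 has no cash, holds $y_2$ units of the illiquid asset, and owes $y_2+2$ to outside creditors.

Bank 1 is insolvent under every admissible policy and pays $1+\xi_1$. Bank 2 is solvent only if $\xi_1=1$. Thus $L(1)=2+2d$, whereas $L(\xi_1)\ge2(1-p)y_2$ for $\xi_1<1$.

For large $y_2$, the unique optimum gives the whole budget to a bank that remains insolvent. The procedure of Minca and Sulem (2014, Theorem 8) returns $\xi_1=0$, which is worse by an unbounded factor. The proof of their Proposition 6 treats such an infusion as a transfer to outside creditors and overlooks the creditors that are banks.

In statements about running time, the data are rational and $N$ is the length of the input. In lower bounds, $p\in(0,1)$ and $d\ge0$ are arbitrary fixed rationals. We use the exponential time hypothesis (ETH) and its strong form (SETH) through the following consequences (Impagliazzo et al., 2001; Impagliazzo and Paturi, 2001).

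- Under ETH, there is $c_0>0$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{c_0\nu})$.
- Under SETH, for no $\eta>0$ can satisfiability of CNF formulas with $\nu$ variables be decided in time $2^{(1-\eta)\nu}$ times a polynomial in the length of the formula.

## 3.2 One core bank and two core banks

Our first main result locates the boundary of tractability.

**Theorem 4.**

*(i) In run-free networks with one core bank, a policy minimizing $L$, or $D$, can be found in polynomial time.*

*(ii) Fix $\eta\in(0,1)$. In standard networks with two core banks and budget $M=\mu$, it is NP-hard to distinguish $L^*(M)\le n^\eta$ from $D^*(M)\ge\kappa n/2$.*

Applying (ii) with $\eta/2$ shows that both $L^*$ and $D^*$ are NP-hard to approximate within $n^{1-\eta}$. Part (i) is proved in Appendix C. The rest of this subsection proves (ii).

**Banks as threshold gates.** A **threshold system** with input $u\in\mathbb R_+^k$ is a list of gates $v=1,\dots,G$, each given by an affine form

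$$
F_v(u,z)=\sum_{i\le k}a_{iv}u_i+\sum_{w<v}a'_{wv}z_w-\theta_v.
$$

The coefficients are integers, written in binary, and $a_{iv},a'_{wv}\ge0$. A vector $z\in\{0,1\}^G$ is a **response** to $u$ if for all $v$,

$$
F_v(u,z)\ge0\ \Longrightarrow\ z_v=1\ \Longrightarrow\ F_v(u,z)\ge-\tfrac14 .
$$

Gate $v$ is *on* if $z_v=1$, and *off* otherwise. When $F_v$ takes an integer value, the gate is on exactly when $F_v\ge0$.

**Lemma 5.** *From a threshold system and an integer $K\ge1$, one can build in polynomial time an acyclic run-free network with the following properties. It has $k$ core banks, each with debt $1$ and with cash $1-3\mu$ as its only asset. It has one peripheral bank per gate, and $w$ is a debtor of $v$ only if $a'_{wv}>0$. Under any policy $\xi$, the solvency indicators of the gates form a response to*

$$
u(\xi):=\big(K(\xi_i\wedge3\mu)/\mu\big)_{i\le k}.
$$

*If $I(\xi)$ is the number of gates that are off, then $D(\xi)=\kappa I(\xi)$, and*

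$$
0\le L(\xi)-2\kappa I(\xi)-3k\mu\le\kappa/2\qquad\text{for }\xi\in\mathcal A_\mu.\tag{3}
$$

**Lemma 6.** *The network of Lemma 5 can be converted in polynomial time into a standard network. The added banks are peripheral and hold no illiquid asset. The assets of the core banks are unchanged, as are the ratios of all original banks under every policy. A gate used by no form has no bank creditor.*

Both lemmas are proved in Appendix A. The map $\xi\mapsto u(\xi)$ is a linear bijection from $\mathcal A_\mu$ onto $\{u\ge0:|u|\le K\}$.

**Reading the digits of a policy.** Fix integers $k\ge2$, $B\ge2$ and $h\ge1$. Let $Q:=B^h-1$ and $K:=(k-1)Q$. For $i<k$ put

$$
\bar u_i:=\sum_{l\le k,\ l\ne i}u_l-(K-Q),\qquad\text{so that}\qquad u_i+\bar u_i=Q+|u|-K.
$$

When the budget is exhausted, $\bar u_i$ is the complement $Q-u_i$, although it is non-decreasing in $u$. For $j=h-1,\dots,0$ in turn, define

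$$
X_{ij}:=u_i-\sum_{l=j+1}^{h-1}B^l(B-1-\bar Z_{il}),\qquad
\bar X_{ij}:=\bar u_i-\sum_{l=j+1}^{h-1}B^l(B-1-Z_{il}).
$$

The gates of **level** $j$ have the forms

$$
X_{ij}-mB^j\quad\text{and}\quad\bar X_{ij}-mB^j,\qquad m=1,\dots,B-1.
$$

Here $Z_{ij}$ and $\bar Z_{ij}$ denote the sums of the variables $z$ over the first and the second family. All variables enter with nonnegative coefficients, so this is a threshold system. We call it the **reader**.

A **lattice input** is an input with $|u|=K$ and $u_1,\dots,u_{k-1}\in\{0,\dots,Q\}$. There are $B^{(k-1)h}$ of them.

**Lemma 7.** *Let $z$ be a response of the reader to $u$.*

*(i) If $u$ is a lattice input, then $Z_{ij}$ is the coefficient of $B^j$ in the base-$B$ expansion of $u_i$, and $\bar Z_{ij}=B-1-Z_{ij}$. Moreover $X_{i0}=Z_{i0}$ and $\bar X_{i0}=\bar Z_{i0}$.*

*(ii) If $|u|\le K+1/4$, then for all $i,j$,*

$$
X_{ij}+\bar X_{ij}\le B^{j+1}-1+|u|-K,\qquad Z_{ij}+\bar Z_{ij}\le B-1.
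$$

*(iii) If $u$ is a convex combination of lattice inputs and $Z_{ij}+\bar Z_{ij}=B-1$ for all $i,j$, then each $u_i$, $i<k$, is within $1/4$ of an integer.*

*Proof.* (i) The digits of $\bar u_i=Q-u_i$ are the complements of those of $u_i$. If the claim holds above level $j$, then $X_{ij}$ and $\bar X_{ij}$ are the remainders of $u_i$ and $\bar u_i$ modulo $B^{j+1}$. The forms of level $j$ are then integers. Hence $Z_{ij}=\lfloor X_{ij}/B^j\rfloor$, and likewise for $\bar Z_{ij}$.

(ii) If $Z_{ij}\ge1$, some gate of the first family with $m\ge Z_{ij}$ is on. Therefore

$$
Z_{ij}\ge1\ \Longrightarrow\ X_{ij}\ge Z_{ij}B^j-\tfrac14,\tag{4}
$$

and the same holds with bars. Assume the claim above level $j$. Then

$$
X_{ij}+\bar X_{ij}\le Q+|u|-K-\sum_{l=j+1}^{h-1}B^l(B-1)=B^{j+1}-1+|u|-K.
$$

If $Z_{ij}$ or $\bar Z_{ij}$ vanishes, their sum is at most $B-1$. Otherwise (4) gives $(Z_{ij}+\bar Z_{ij})B^j\le B^{j+1}-1/4$, with the same conclusion.

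(iii) Now $X_{ij}=u_i-\sum_{l>j}B^lZ_{il}$. Let $U:=\sum_jB^jZ_{ij}$. If $U>0$, applying (4) at the least $j$ with $Z_{ij}\ge1$ gives $u_i\ge U-1/4$. If $U=0$, this holds because $u_i\ge0$. The same argument for $\bar u_i=Q-u_i\ge0$ gives $Q-u_i\ge Q-U-1/4$. $\square$

Part (ii) is the key point. For $B=2$ it says that no affordable policy, on or off the lattice, switches on both a bit and its negation.

**From formulas to losses.** We now attach a large loss to the failure of a formula.

**Lemma 8.** *Fix $\eta\in(0,1)$. Take a threshold system, an integer $K\ge1$, a CNF formula, and a gate for each literal. One can build in polynomial time a standard network, with the core banks of Lemma 5, in which every policy $\xi$ induces a response to $u(\xi)$ with the following properties.*

*(i) If every clause has a literal whose gate is on, and $|\xi|\le3k\mu$, then $L(\xi)\le n^\eta$.*

*(ii) If some clause has no such literal, then $D(\xi)\ge\kappa n/2$.*

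*Proof.* For each clause, add a gate whose form is the sum of its literal gates minus $1$. Add an output gate whose form is the sum of the clause gates minus the number of clauses. The output is on exactly when every clause has a literal whose gate is on.

Apply Lemmas 5 and 6, and let $n_1\ge2$ be the number of banks obtained. Fix an integer $m\ge2/\eta$. Attach to the output a chain of $n_1^m$ banks with $(y_i,\gamma_i)=(y_*,1/2-y_*)$ and debt $1$, each of which is owed $1/2$ by its predecessor. By increasing $m$, we can make $n$ exceed any given constant.

A bank of the chain is solvent exactly when its predecessor is. If the output is off, then $D\ge\kappa n_1^m\ge\kappa n/2$. If it is on, the chain contributes nothing to $L$. For $|\xi|\le3k\mu$ we then have

$$
L\le(1+\kappa)n_1+(1+2d)\,3k\mu\le2n_1\le n^\eta.\qquad\square
$$

**Corollary 9.** *Fix $k\ge2$ and $\eta\in(0,1)$. From a CNF formula with $(k-1)h$ variables, one can build in polynomial time a standard network with $k$ core banks such that, with $\varepsilon=2^{-h}/(4k)$:*

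- *if the formula is satisfiable, then $L^*(\mu)\le n^\eta$;*
- *otherwise, $D^*((1+\varepsilon)\mu)\ge\kappa n/2$.*

*Proof.* Use the reader with $B=2$, so that $Z_{ij}$ and $\bar Z_{ij}$ are single gates. Assign them to the variable $(i,j)$ and its negation, and apply Lemma 8.

A satisfying assignment is the list of digits of a lattice input, so Lemma 7(i) gives the first claim. If $|\xi|\le(1+\varepsilon)\mu$, then $|u(\xi)|\le K+1/4$. By Lemma 7(ii), the literals whose gates are on extend to a truth assignment. If the formula is unsatisfiable, they miss a clause. $\square$

Theorem 4(ii) is the case $k=2$, since $D^*(\mu)\ge D^*((1+\varepsilon)\mu)$.

## 3.3 How many convex problems are needed?

We first give a valid decomposition for the full model, including runs. Define the **state** $\sigma(\xi)\in\{0,1,2\}^n$ as follows. Put $\sigma_i=0$ if bank $i$ is insolvent, $\sigma_i=1$ if it is solvent and $\Delta_i=(1-p)y_i$, and $\sigma_i=2$ if $\Delta_i<(1-p)y_i$.

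For any $\sigma\in\{0,1,2\}^n$, let

$$
\delta_i^\sigma:=\begin{cases}(1-p)y_i&\text{if }\sigma_i\le1,\\ (\tfrac1p-1)(s_ig(x_i)-\gamma_i-\xi_i)^+&\text{if }\sigma_i=2.\end{cases}
$$

Problem $\mathcal P^\sigma$ is to minimize $\sum_i\delta_i^\sigma+\Psi(x,\xi)$ over $x$ and $\xi\in\mathcal A_M$, subject to

$$
x_i\in[0,1]\ \text{ if }\sigma_i=0,\qquad x_i\ge1\ \text{ if }\sigma_i\ge1,\qquad b_ix_i+\delta_i^\sigma\le A_i(x,\xi)\ \text{ for all }i.
$$

Let $L_\sigma(\xi)$ be its value when $\xi$ is held fixed, with $L_\sigma(\xi)=+\infty$ if no $x$ is feasible.

**Proposition 10.** *Each $\mathcal P^\sigma$ is a convex problem with compact feasible set and continuous objective. In a run-free network it is a linear program. Each $L_\sigma$ is convex, $L\le L_\sigma$, and $L(\xi)=L_{\sigma(\xi)}(\xi)$. The same holds for $D$ if $\Psi$ is dropped.*

*Proof.* On the prescribed ranges, $x_i\wedge1$ and $(x_i-1)^\pm$ are affine and $\delta_i^\sigma$ is continuous and convex. This gives the assertions about $\mathcal P^\sigma$, and partial minimization preserves convexity.

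Since $\delta_i^\sigma\ge\delta_i(x_i,\xi_i)$, a feasible $x$ satisfies (1), so $x\le R(\xi)$. As $\delta_i$ and $\Psi$ are non-increasing in $x$, we get $L\le L_\sigma$. For $\sigma=\sigma(\xi)$, the point $x=R(\xi)$ is feasible and has objective $L(\xi)$. $\square$

A **convex decomposition** of $L$ is a family of convex functions $\mathcal A_M\to\mathbb R\cup\{+\infty\}$, called pieces, whose pointwise minimum is $L$. The pieces need not come from states, so the lower bound below applies to any choice of them.

**Theorem 11.**

*(i) In a network of depth at most $h$, the loss $L$ has a convex decomposition with at most $3^k(2n+1)^{kh}$ pieces. If $k=1$, then $2n+1$ pieces suffice at any depth.*

*(ii) For all $n\ge k\ge2$ and $h\ge1$, there is an acyclic run-free network of depth at most $h$ in which, for $M=\mu$, every convex decomposition of $L$ has at least*

$$
\Big(1+\Big\lfloor\frac{n-k}{2(k-1)h}\Big\rfloor\Big)^{(k-1)h}
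$$

*pieces. In particular, two core banks can require $2^{\lfloor n/2\rfloor-1}$ pieces.*

*Both statements also hold for $D$.*

*Proof.* (i) By Proposition 10, it suffices to count the states that occur. If $k=1$, then $\sigma(\xi)$ is non-decreasing in the scalar $\xi$ and takes at most $2n+1$ values.

In general, put a peripheral bank in layer $j$ if the longest peripheral path ending there has $j$ banks. Let $r:=(R_i\wedge1)_{i\le k}$, and fix the states in the layers below $j$. For a bank in these layers, $R_i\wedge1$ equals either $1$ or $(A_i-(1-p)y_i)/b_i$, according to its state. By induction on the layers, the assets $A_i$ of the banks in layer $j$ are fixed affine functions of $r$.

By Lemma 1(ii), the state of a peripheral bank is a non-decreasing function of $A_i$. The states in layer $j$ are therefore determined by the membership of $r$ in at most $2n$ open or closed half-spaces of $\mathbb R^k$.

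Choose one point for each membership pattern, and shift the boundaries slightly off these points without changing any pattern. The points then lie in distinct cells of an arrangement of at most $2n$ hyperplanes. There are at most $\sum_{l\le k}\binom{2n}{l}\le(2n+1)^k$ cells. Multiplying over the layers, and by $3^k$ for the core, proves (i).

(ii) Let $B:=1+\lfloor(n-k)/(2(k-1)h)\rfloor$. We may assume $B\ge2$. Apply Lemma 5 to the reader. The network has $k+2(k-1)h(B-1)\le n$ banks and depth at most $h$. Pad it with isolated solvent banks.

Let $I_0:=(k-1)h(B-1)$. At a lattice input, $I=I_0$. Suppose that one piece agrees with $L$ at two distinct lattice inputs. By convexity and (3),

$$
L\le2\kappa I_0+3k\mu+\kappa/2
$$

on the segment joining them. At some point of this segment, a coordinate $u_i$ with $i<k$ is at distance $1/2$ from the integers. There, Lemma 7(ii) and (iii) give $I\ge I_0+1$, which contradicts (3).

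Each of the $B^{(k-1)h}$ lattice inputs thus needs its own piece. The argument for $D=\kappa I$ is the same. For the special case, take $k=2$ and $h=\lfloor n/2\rfloor-1$ when $n\ge4$. $\square$

The dependence on $kh$ also constrains algorithms that use no decomposition.

**Theorem 12.**

*(i) In run-free networks of depth at most $h$, a policy minimizing $L$, or $D$, can be found in time $3^k(2n+1)^{kh}N^{O(1)}$.*

*(ii) Assume ETH. There is $c>0$ such that, for each fixed $k\ge2$ and $h\ge1$ with $kh\ge1/c$, neither $L^*$ nor $D^*$ can be computed in time $O(N^{ckh})$ on acyclic run-free networks with $k$ core banks and depth at most $h$.*

Part (ii) is proved in Appendix B, and part (i) in Appendix C. The case $h=1$ is a pure core–periphery network, with no debts between peripheral banks. Even there, ETH excludes a running time $f(k)N^{O(1)}$ for any function $f$.

## 3.4 Two modifications of the problem

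**Allowing a budget overrun.** The networks of Theorem 4 are sensitive to very fine divisions of the budget. An elementary rounding argument shows that this is unavoidable. Our construction shows that no method has a better exponent than rounding.

**Theorem 13.** *Fix $k\ge2$.*

*(i) For $\varepsilon\in(0,1]$ and an integer $J\ge1$, there is an explicit set of $O(J\varepsilon^{-(k-1)})$ policies in $\mathcal A_{(1+\varepsilon)M}$ with the following property. In every network with $k$ core banks, it contains a policy with $D\le D^*(M)$ and a policy with*

$$
L\le L^*(M)+(1+2d)(\varepsilon+1/J)M.
$$

*(ii) Assume SETH and fix $\eta\in(0,1)$. Given $\varepsilon$ and a standard network with $k$ core banks, no algorithm running in time $\varepsilon^{-(k-1-\eta)}N^{O(1)}$ can distinguish $L^*(\mu)\le n^\eta$ from $D^*((1+\varepsilon)\mu)\ge\kappa n/2$.*

For large $n$, evaluating $D$ on the set in (i), with $J=1$, does distinguish the two cases in (ii).

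*Proof.* (i) Let $q:=\lceil k/\varepsilon\rceil$. Take the policies $\frac{jM}{Jq}\,m$, where $1\le j\le J$, $m\in\mathbb Z_+^k$ and $|m|=q+k$. There are at most $J\binom{q+2k-1}{k-1}$ of them.

Given $\xi\in\mathcal A_M$, choose $j$ with $(j-1)M/J\le|\xi|\le jM/J$. Rounding each coordinate up to a multiple of $jM/(Jq)$ uses at most $q+k$ such units. Hence some listed policy satisfies $\xi'\ge\xi$ and $|\xi'|\le(1+\varepsilon)jM/J$. Then $|\xi'-\xi|\le(\varepsilon+1/J)M$, and (2) applies.

(ii) Pad a formula with $\nu$ variables to $(k-1)h$ variables, where $h=\lceil\nu/(k-1)\rceil$. By Corollary 9, such an algorithm would decide satisfiability in time $2^{(1-\eta/(k-1))\nu}$ times a polynomial. $\square$

**Forbidding infusions into insolvent banks.** In the **restricted problem**, we minimize $L$ under the additional constraint that $\xi_i>0$ implies $R_i(\xi)\ge1$. This is the problem that the enumeration of Minca and Sulem addresses, and in run-free networks it solves it in time $2^kN^{O(1)}$. Example 3 shows that the constraint can be arbitrarily costly. If it is nevertheless imposed, their enumeration is essentially optimal.

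**Proposition 14.** *Assume SETH and fix $\eta\in(0,1)$. No algorithm running in time $2^{(1-\eta)k}N^{O(1)}$ approximates the value of the restricted problem within $n^{1-\eta}$, even on standard networks.*

*Proof.* Take a formula with $k$ variables and $m\in\{0,\dots,k\}$. Assign to variable $i$ and its negation the gates with forms

$$
u_i-3\qquad\text{and}\qquad\sum_{l\ne i}u_l-3m.
$$

Apply Lemma 8 with $K=1$ and exponent $\eta/2$, and let $M=3\mu m$.

A restricted policy gives each core bank either nothing or at least $3\mu$. Thus $u(\xi)\in\{0,3\}^k$ has at most $m$ nonzero entries, and the two gates of a variable are never both on. If the formula is unsatisfiable, the value is at least $\kappa n/2$.

If the formula has a satisfying assignment with exactly $m$ true variables, give $3\mu$ to each corresponding bank. The loss is then at most $n^{\eta/2}$. Running the algorithm for all $k+1$ values of $m$ would therefore decide satisfiability. $\square$

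# 4 Conclusions

A short list of eligible banks does not by itself make optimal intervention tractable. Money given to an insolvent core bank travels through the periphery, and the division of a budget between two such banks can encode an arbitrary satisfiability problem. In run-free networks, the exact problem is polynomial when there is one core bank, or when both the size of the core and the depth of the periphery are bounded. A fixed tolerance on the budget also helps, at the cost given by Theorem 13.

These are worst-case results, and we make no claim about calibrated networks. We have determined the exponent of the number of convex pieces only up to the range between $(k-1)h$ and $kh$. With runs, we bound the number of convex problems but not the cost of solving them exactly.

# A Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Let $W$ be $k+G+K$ plus the sum of the absolute values of all coefficients, including the $\theta_v$. Let $\rho$ be the largest integer power of $2$ not exceeding $\mu/(16W^3)$. Every bank has total debt $1$. The debts from core banks to gates, and between gates, are

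$$
\ell_{iv}:=\rho Ka_{iv}/\mu,\qquad\ell_{wv}:=\rho a'_{wv}/\kappa .
$$

Their total is at most $\rho W^2/\mu\le1/(16W)$. Gate $v$ holds $y_*$ units of the illiquid asset and cash

$$
\gamma_v:=1-y_*-\rho(\theta_v-\tfrac14)-(1-3\mu)\sum_i\ell_{iv}-(1-\kappa)\sum_w\ell_{wv}.
$$

We have $\gamma_v-(1/2-y_*)\in[3/8,9/16]$, so the balance sheets are valid. These differences and the interbank debts are dyadic numbers with $O(\log W)$ digits.

Fix a policy. Let $z_v$ indicate the solvency of gate $v$, and let $f_v:=(1-A_v)^+$. By Lemma 1(ii) and $(1-p)y_*=\kappa$, the core banks and the gates satisfy

$$
R_i\wedge1=1-3\mu+\mu u_i/K,\qquad R_v\wedge1=1-\kappa+\kappa z_v-f_v .
$$

Substituting gives

$$
A_v=1+\rho\big(F_v(u,z)+\tfrac14-\zeta_v\big),\qquad\zeta_v:=\frac1\kappa\sum_{w<v}a'_{wv}f_w .
$$

We show by induction that $f_v\le\rho|\theta_v|$. If this holds for all $w<v$, then $0\le\zeta_v\le\rho W^2/\kappa\le1/4$, so

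$$
1+\rho F_v\le A_v\le1+\rho(F_v+\tfrac14).\tag{5}
$$

Since $F_v\ge-|\theta_v|$, the induction continues. Gate $v$ is solvent exactly when $A_v\ge1$, so (5) shows that $z$ is a response.

Only insolvent gates have dead-weight losses, so $D=\kappa I$. Each of them leaves debt $\kappa+f_v$ unpaid. If $|\xi|\le\mu$, core bank $i$ is insolvent and contributes $3\mu-\xi_i+(1+2d)\xi_i$ to $L$. Hence

$$
L=2\kappa I+3k\mu+\sum_vf_v+2d|\xi|.
$$

The last two terms sum to at most $\rho W+2d\mu\le\kappa/2$. $\square$

*Proof of Lemma 6.* A *conduit* is a bank with debt $1$, no cash and no illiquid asset. Choose $q$ with $k+G\le2^q<2(k+G)$, and let $\lambda:=2^{-q}$. Every original interbank debt is at most $1/(16W)<\lambda$.

Remove all interbank debts, keeping total debts equal to $1$. Make each original bank $i$ that had a bank creditor the root of a complete binary tree of height $q$. The other nodes of the tree are conduits, and each node owes $1/2$ to each child. Every leaf then has ratio $\lambda(R_i\wedge1)$.

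For each original nonzero debt, write $\ell_{ij}/\lambda=\sum_{t=1}^T\omega_t2^{-t}$ with $\omega_t\in\{0,1\}$. Take an unused leaf of the tree of $i$ as the first of a chain of $T$ conduits. The $t$-th conduit owes $\omega_t/2$ to $j$, and owes $1/2$ to the next conduit if there is one. Its ratio is $2^{1-t}\lambda(R_i\wedge1)$. Bank $j$ thus receives exactly $\ell_{ij}(R_i\wedge1)$ from the chain.

Finally, reduce the cash of each gate to $1/2-y_*$. The difference is a dyadic number $\sum_t\omega_t2^{-t}<1$. Deliver it by a chain of the same kind, whose first bank has cash $1$ and no debtor.

The new network is standard and has polynomial size. By Lemma 1(ii) and induction along the order of the gates, every original bank has the same assets and ratio as before. $\square$

# B Proof of Theorem 12(ii)

*Proof.* Let $t:=(k-1)h$, and order the $t$ positions $\alpha=(i,j)$ of the reader arbitrarily. Suppose we are given sets $E_{\alpha\beta}\subseteq\{0,\dots,B-1\}^2$ for $\alpha<\beta$. A *solution* is a family of digits $(e_\alpha)$ with $(e_\alpha,e_\beta)\in E_{\alpha\beta}$ for all $\alpha<\beta$. Put $E_{\alpha\alpha}:=\{(e,e):0\le e<B\}$.

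**The network.** Delete the gates of level $0$ from the reader. No other form uses them, so the conclusions of Lemma 7 about the remaining quantities are unaffected. For $\alpha=(i,j)$ let

$$
(Y_\alpha,\bar Y_\alpha):=\begin{cases}(Z_{ij},\bar Z_{ij})&\text{if }j\ge1,\\ (X_{i0},\bar X_{i0})&\text{if }j=0.\end{cases}
$$

For all $\alpha\le\beta$ and $(e,e')\in E_{\alpha\beta}$, add a pair of gates with forms

$$
H:=B(Y_\alpha-e)+(Y_\beta-e'),\qquad
\bar H:=B\big(\bar Y_\alpha-(B-1-e)\big)+\big(\bar Y_\beta-(B-1-e')\big).
$$

Apply Lemma 5, and let $M=\mu$. There are $h-1$ reader levels and one further layer, so the depth is at most $h$.

**Counting defaults.** For an admissible policy, Lemma 7(ii) gives $Y_\alpha+\bar Y_\alpha\le B-1$, and hence $H+\bar H\le0$. If both gates of a pair are on, then $|H|\le1/4$. For given $(\alpha,\beta)$ the integers $Be+e'$ are distinct, so this happens for at most one pair. Consequently

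$$
I\ge I_1:=(k-1)(h-1)(B-1)+\sum_{\alpha\le\beta}\big(\#E_{\alpha\beta}-1\big).
$$

Suppose that equality holds. Then for every $\alpha\le\beta$, some pair has both gates on. The diagonal pairs provide digits $e_\alpha$ with $(B+1)|Y_\alpha-e_\alpha|\le1/4$. For $\alpha<\beta$, the number $BY_\alpha+Y_\beta$ is therefore within $1/4$ of $Be_\alpha+e_\beta$. It is also within $1/4$ of $Be+e'$ for some $(e,e')\in E_{\alpha\beta}$. The two integers coincide, so $(e_\alpha)$ is a solution.

Conversely, given a solution, use the lattice input with these digits. By Lemma 7(i), $Y_\alpha=e_\alpha$ and $H=-\bar H$ is an integer. Each pair has at least one gate on, and has both on when $(e,e')=(e_\alpha,e_\beta)$. Thus $I=I_1$.

By Lemma 5, either $L^*$ or $D^*$ now determines whether a solution exists.

**Running time.** Let $t\ge2$, and take a graph with $\nu$ vertices. After adding isolated vertices, split it into $t$ groups of size $\lceil\nu/t\rceil$. Index the 3-colorings of each group by the digits in base $B=3^{\lceil\nu/t\rceil}$. Let $E_{\alpha\beta}$ consist of the pairs that properly color the union of the two groups. A solution exists exactly when the graph is 3-colorable.

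For fixed $k$ and $h$, the network has $O(B^2)$ banks and data with $O(\log B)$ digits, so $N=O(B^5)$. It is built in time $O(B^C)$, where the exponent $C$ is an absolute constant. If $1/c\le kh$, then $1/c\le kh\le2t$. An $O(N^{ckh})$ algorithm would thus decide 3-colorability in time

$$
O\big(B^C+B^{10ct}\big)=O\big(3^{2Cc\nu}+3^{10c\nu}\big).
$$

Choose $c\le1/4$, which ensures $t\ge2$, and so small that this bound is $O(2^{c_0\nu})$. This contradicts ETH. $\square$

# C Proofs of Theorems 4(i) and 12(i)

In a run-free network, the state is determined by the set of solvent banks. By Proposition 10, it suffices to list a family of states containing all those that occur, and to solve the linear program $\mathcal P^\sigma$ for each.

*Proof of Theorem 12(i).* Process the peripheral banks layer by layer, as in the proof of Theorem 11(i). Given the earlier choices, $A_i$ is an affine function of $r\in[0,1]^k$. Its coefficients solve a triangular linear system and so have polynomial length.

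Branch on $A_i\ge\ell_i$ or $A_i<\ell_i$. Use linear programming to discard a branch when no $r$ satisfies its inequalities. By the count in that proof, at most $(2n+1)^{kh}$ branches survive at each step. Combine the final branches with all states of the core. $\square$

*Proof of Theorem 4(i).* We first evaluate $R(\xi)$ in polynomial time, following the method of Rogers and Veraart (2013). Start with $S=[n]$. Let $x$ be the largest vector in $[0,1]^n$ such that

$$
x_i=1\ \text{ for }i\in S,\qquad\ell_ix_i\le A_i(x,\xi)-(1-p)y_i\ \text{ for }i\notin S.
$$

The feasible set contains the indicator of $S$ and is closed under coordinatewise maxima, so a linear program finds $x$. Remove from $S$ the banks with $A_i(x,\xi)<\ell_i$, and repeat.

While $S$ contains all solvent banks, the vector equal to $1$ on $S$ and to $R$ elsewhere is feasible. Thus $x\ge R\wedge1$, and no solvent bank is removed. After at most $n+1$ rounds nothing is removed. Then $x$ satisfies (1), so $x=R\wedge1$, and Lemma 1(ii) gives $R$.

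Now let $k=1$. For a state $\sigma$ that occurs, let $\xi_\sigma$ be the least infusion feasible for $\mathcal P^\sigma$. At $\xi_\sigma$, all banks with $\sigma_i\ge1$ are solvent. No other bank is, because $\xi_\sigma$ is at most any infusion that produces $\sigma$. Hence $\sigma(\xi_\sigma)=\sigma$.

By monotonicity, the states therefore occupy at most $n+1$ consecutive intervals of $[0,M]$, with left endpoints $\xi_\sigma$. These endpoints are values of linear programs of polynomial size, so distinct ones differ by at least $2^{-P(N)}$ for a fixed polynomial $P$. A grid of smaller mesh that includes $M$ meets every interval. Bisection on this grid finds all the states with polynomially many evaluations of $R$. $\square$
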